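# Sharp Bounds on the Autoscaling Error of a Birth–Death Model of Uncapped LLM Inference Serving

Claude

*Autonomous unpublished manuscript*

**Abstract**—Autoscalers for LLM inference use queueing models to convert latency targets into replica counts. Ramani and Tantawi recently proposed a three-parameter birth–death model for this purpose, and we determine how much a more accurate model could improve on it. We study the iteration-level server that their model approximates, with Poisson arrivals, the same linear costs, and no limit on batch size or tokens per iteration. For any finitely supported distribution of request lengths, we obtain the mean inter-token latency (ITL) and time to first token (TTFT) explicitly, up to an idle probability that we bound.

For requests of one shape, with unchunked prefill and $m\ge16$ output tokens, the ITL prediction can be too low by an unbounded factor. Nevertheless, under random routing, 25% more replicas always meet the ITL target, and an exact model saves at most one third of the replicas, up to rounding and corrections of order $1/m$. Both constants are best possible. For variable lengths, we bound the required headroom through the second moment of the request work and show that no constant suffices. For TTFT, no constant headroom suffices even for one request shape, however each replica is scheduled. At one published calibration and request shape, no choice of the three parameters keeps both prediction errors below 15% across all loads up to one half.

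**Index Terms**—autoscaling, queueing theory, LLM inference, continuous batching, approximation guarantees.

## I. Introduction

An operator of a large language model (LLM) service must decide how many replicas to run. The decision is constrained by service level objectives (SLOs) on TTFT and ITL, and each surplus replica occupies an accelerator. Ramani and Tantawi [1] make this decision with a birth–death chain in which every active request contributes the same average work to an iteration. They report ITL errors of 5% to 8% and TTFT errors of 14% to 16% on H100 GPUs, and they leave open the effect of the averaging.

A prediction error matters to an autoscaler only through the capacity decision it causes. Where latency rises steeply with load, a large error may be repaired by a few extra replicas. Where the prediction is flat, a small error may require many. We therefore measure error on the load axis and ask by what factor the arrival rate must be rescaled for the prediction to bound the true latency.

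Our objective is to find this factor for the server that underlies [1]. All results assume Poisson arrivals, the linear iteration costs of [1], a fixed number of prefill chunks, and no batch or token limit. We make three contributions.

First, we solve this server for any finitely supported length distribution (Section V). The mean duration of every stage of a request is an explicit convolution formula. It contains one implicit quantity, the idle probability, which we bound.

Second, we determine how far ITL-driven sizing can be improved (Section VI). For one request shape, unchunked prefill, and $m\ge16$ output tokens, the true ITL at rate $\lambda$ is at most the prediction at $5\lambda/4$. Apart from an offset of order $1/m$, it is at least the prediction at $(2/3-8/m)\lambda$. We construct workloads that approach both constants. We also give bounds for variable lengths when the chain is supplied with the mean request work.

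Third, we show that TTFT admits no such guarantee, and that refitting the parameters cannot remove the error over a range of loads (Section VII). Section VIII evaluates the bounds at the parameters published in [1]. For the two closed-loop workloads there, the ITL error amounts to less than 1% of the arrival rate, apart from an offset below a microsecond. For the TTFT-bound workload, even 50% headroom can miss the TTFT target.

## II. Background

A request is served in two phases. *Prefill* processes the prompt and builds a key-value (KV) cache, in one iteration or in several chunks [3]. *Decode* then uses one iteration per output token and reads the growing cache each time. Under *continuous batching* [2], each iteration advances all active requests, and new requests join between iterations.

This discipline contains a feedback loop. A long iteration collects many arrivals, whose prefills lengthen the next iteration and whose decode steps lengthen later ones. The strength of the loop depends on when in its lifetime a request performs its work. A model that assigns the same work to every stage discards this information.

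## III. Related Work

*a) Exact analysis of batching and feedback:* The closest result is due to Inoue [4], who studies unlimited batches with linear processing time when each job needs one iteration. He expresses mean latency through the idle probability and then bounds that probability. We follow this plan, and the one-stage, one-type case of our solution is his Lemma 4. Van den Berg, Boxma, and Groenendijk [5] derive linear equations for the mean visit times in a queue with deterministic feedback, and Boxma and Yechiali [6] analyze feedback with gated vacations. The branching structure of gated service is classical [7], as is the second-order theory of self-exciting processes [8], [9]. Our moment equations use these ideas. The explicit solution for request profiles and the sharp comparison with the birth–death model are, to our knowledge, new.

*b) Queueing models of LLM serving:* Dai et al. [10] and Nie et al. [11] characterize throughput and stability. Kong et al. [12] derive a closed-form latency curve from an averaged cost model. GAUSS [13] combines fitted costs with a simulated M/G/1 admission queue, and ServeCast [14] simulates a detailed model with length distributions and memory limits. These latency predictors, like [1], are assessed empirically. We know of no earlier worst-case guarantee for the replica counts that the model of [1] produces.

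## IV. System Model

*a) The iteration-level server:* Requests arrive as a Poisson process of rate $\lambda$. Their input and output lengths $(n,m)$ are drawn independently for each request from finitely many types $\nu$ with probabilities $p_\nu$. The two lengths of a request may be dependent. A request has $c\ge1$ prefill stages and $m\ge1$ decode stages, so it is active for $L=c+m$ iterations. Following [1], its stage costs are

$$
w_j=\frac{(\beta+\gamma j)n}{c}\quad(1\le j\le c),\qquad w_{c+k}=\beta+\gamma(n+k)\quad(1\le k\le m),
$$

where $\beta,\gamma\ge0$ are not both zero. We set $w_j=0$ for all other integers $j$. The total work is $W=W_{\rm pref}+W_{\rm dec}$, and a bar denotes a mean over types.

An iteration admits all waiting requests and advances every active request by one stage. It lasts $\alpha>0$ plus the costs of those stages. An empty server idles until the next arrival.

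We write $I(\lambda)$ for the ITL, namely the long-run mean duration of a decode stage, averaged over all output tokens. We write $F(\lambda)$ for the mean TTFT, which as in [1] ends with the first decode stage. Define

$$
\rho=\lambda\overline W,\qquad \delta=\frac{\overline W}{c+\overline m},\qquad \epsilon=\frac c{\overline m},\qquad \omega=\frac{\delta}{\alpha+\delta},\qquad \chi=\frac{E[W^2]}{\overline W^2}.
$$

We assume $\rho<1$. Let $x(\rho)=\rho/(1-\rho)$, abbreviated $x$, and give this function the value $\infty$ at arguments of one or more. It is convex and vanishes at zero, so $x(s\rho)\le s\,x(\rho)$ for $0\le s\le1$. For $\zeta\ge0$,

$$
x((1+\zeta)\rho)=x+\frac{\zeta x(1+x)}{1-\zeta x}\quad\text{if }\zeta x<1,\tag{1}
$$

and the left side is infinite otherwise.

*b) The birth–death prediction:* With no batch limit, the chain of [1] has birth rate $\lambda$ and death rate $i/[(c+\overline m)(\alpha+i\delta)]$ in state $i$. Its balance equations are $i\pi_i=\rho(i+\alpha/\delta)\pi_{i-1}$. Summing over $i$ shows that the mean occupancy $\overline X$ satisfies $\overline X\delta=(\alpha+\delta)x$.

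The model predicts the prefill latency $\widehat T_p=c[\alpha+(\overline X-1)\delta]+\overline W_{\rm pref}$ and the ITL $(\overline X/\lambda-\widehat T_p)/\overline m$. With $I_0=\alpha+\overline W_{\rm dec}/\overline m$, its two outputs are therefore

$$
\widehat I(\lambda)=I_0+\epsilon\delta+(\alpha+\delta)x,\qquad \widehat F(\lambda)=\widehat T_p+\widehat I(\lambda).\tag{2}
$$

We call a workload *fixed-shape* if it has one type. For such a workload, (2) is exactly the uncapped model of [1]. For variable lengths we supply the chain with the mean work, whereas [1] uses the work of a request with mean lengths. The mean work is larger by $\gamma[\operatorname{Var}(m)/2+\operatorname{Cov}(n,m)]$, a term that may have either sign.

## V. Analysis

### A. Moment equations

We divide time into *steps*, each of which is an iteration or an idle period. Let $A_s^\nu$ count the type-$\nu$ arrivals in step $s$. These requests are in stage $j$ during step $s+j$. Set $T_s=0$ for an idle step, and otherwise let

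$$
T_s=\alpha+\sum_{\sigma,j}w^\sigma_jA^\sigma_{s-j}.\tag{3}
$$

Given the past, the counts in an iteration are independent Poisson variables with means $\lambda p_\nu T_s$. An idle step contains exactly one arrival. Appendix A shows that this process has an ergodic steady state with finite second moments, in which we now work.

Let $\mu$ be the mean number of arrivals per step, so that $EA_0^\nu=p_\nu\mu$. The fraction of requests that find the server idle is $P_0=\Pr(\text{step idle})/\mu$. Counting arrivals gives $\lambda ET_0=\mu(1-P_0)$, and (3) gives $ET_0=\alpha\Pr(\text{step busy})+\mu\overline W$. The probability of a busy step is at most the mean batch size $\mu\overline L$. Hence

$$
1-\rho-\lambda\alpha\overline L\le P_0\le1-\rho,\qquad P_0\le\exp(-\lambda\alpha L_{\min}).\tag{4}
$$

The last bound holds because a request that arrives within $\alpha L_{\min}$ of its predecessor finds the server busy.

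Define

$$
t_0=\frac{\lambda E[T_0^2]}{\mu},\qquad t_k^\nu=\frac{E[A_0^\nu T_k]}{p_\nu\mu}\quad(1\le k\le L_\nu).
$$

By the ergodic theorem, $t_k^\nu$ is the mean duration of stage $k$ of a type-$\nu$ request. The arrivals during an iteration of length $T$ wait a total of $\lambda T^2/2$ in expectation, so the mean wait for admission is $t_0/2$. With $E$ averaging over types, we obtain

$$
I=\frac1{\overline m}E\sum_{k=c+1}^{L}t_k,\qquad F=\frac{t_0}2+E\sum_{k=1}^{c+1}t_k.\tag{5}
$$

If $A_0^\nu>0$, then steps $1,\dots,L_\nu$ are all busy. Conditioning on the past therefore gives

$$
\begin{aligned}
E[A_0^\nu A_l^\sigma]&=\lambda\mu p_\nu p_\sigma t_l^\nu\qquad(1\le l\le L_\nu),\\
E[A_0^\nu A_0^\sigma]&=\lambda\mu p_\nu p_\sigma t_0+\mu p_\nu1_{\{\nu=\sigma\}}.
\end{aligned}
$$

For $1\le k\le L_\nu$, multiply (3) at step $k$ by $A_0^\nu$ and take expectations. For $k=0$, multiply (3) at step $0$ by $T_0$ instead. Writing $f_j=\lambda\overline w_j$ and $t_0^\nu=t_0$, both cases give

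$$
t_k^\nu=\alpha+w_k^\nu-\alpha P_01_{\{k=0\}}+\sum_{j\le k}f_jt^\nu_{k-j}+\lambda\sum_\sigma p_\sigma\sum_{k<j\le L_\sigma}w_j^\sigma t^\sigma_{j-k}.\tag{6}
$$

The coefficients of the unknowns on the right are nonnegative and sum to $\rho<1$. For the given $P_0$, the system thus has a unique solution.

### B. Explicit solution

Let $*$ denote convolution on the integers, let $\mathbf e_j$ be the unit mass at $j$, and let $\check u_k=u_{-k}$. Define

$$
u=\mathbf e_0+f+f*f+\cdots,\qquad r=u*\check u,\qquad C_k=E\sum_jw_jw_{j+k}.
$$

The sequences $r$ and $C$ are symmetric and nonnegative, with total masses $(1-\rho)^{-2}$ and $E[W^2]$. Since $r-f*r=\check u$, we have the Yule–Walker equations

$$
r_k=1_{\{k=0\}}+\sum_jf_jr_{k-j}\qquad(k\ge0).\tag{7}
$$

**Theorem 1.** *For every type $\nu$ and $0\le k\le L_\nu$,*

$$
t_k^\nu=\frac\alpha{1-\rho}+(u*w^\nu)_k+\lambda(r*C)_k-\alpha P_0r_k.\tag{8}
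$$

*Proof.* We substitute (8) into (6). The constant $\alpha/(1-\rho)$ accounts for the term $\alpha$.

Applied to $u*w^\nu$, the first sum in (6) gives $(u*w^\nu)_k-w_k^\nu$. The second gives

$$
\lambda\sum_{i\ge0}u_i\,E\sum_jw_jw_{j-k-i}=\lambda(\check u*C)_k.
$$

The remaining part of (8) is $v=\lambda r*C-\alpha P_0r$. It is symmetric and independent of the type, so the two sums together give $(f*v)_k$. It remains to check that

$$
(v-f*v)_k=\lambda(\check u*C)_k-\alpha P_01_{\{k=0\}}\qquad(k\ge0).
$$

This follows from $r-f*r=\check u$, because $\check u_k=1_{\{k=0\}}$ for $k\ge0$. ∎

For a fixed shape, $\lambda w=f$ and $\lambda^2C=f*\check f$. Using $u*f=u-\mathbf e_0$, formula (8) reduces to

$$
t_k=\frac\alpha{1-\rho}+\frac{\kappa r_k-1_{\{k=0\}}}\lambda,\qquad \kappa=1-\lambda\alpha P_0.\tag{9}
$$

The last bound in (4) gives $1-1/L\le\kappa\le1$.

## VI. Comparison with the Birth–Death Model

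### A. Variable request lengths

By (5) and (8),

$$
\overline m(I-I_0)=E\sum_{k=c+1}^L\Big[\alpha x+((u-\mathbf e_0)*w)_k+\lambda(r*C)_k-\alpha P_0r_k\Big].
$$

The second term has total mass $Wx$. The third is symmetric, so its mass at positive indices is at most half of $\lambda E[W^2](1-\rho)^{-2}=\chi\overline Wx(1+x)$. Dropping the fourth term gives

$$
I-I_0\le\alpha x+(1+\epsilon)\delta\Big[x+\frac\chi2x(1+x)\Big].\tag{10}
$$

For a lower bound, we drop the second and third terms. We have $\sum_{k\ge1}r_k\le\frac12[(1-\rho)^{-2}-1]\le\rho(1-\rho)^{-2}$ and $P_0\le1-\rho$, so

$$
I-I_0\ge\alpha x(1-1/\overline m).\tag{11}
$$

**Theorem 2.** *For any length distribution and any fixed $c$ in the setting of Section IV,*

$$
\widehat I(\eta^-\lambda)\le I(\lambda)+\epsilon\delta\le\widehat I(\eta^+\lambda),
$$

*where $\eta^-=(1-\omega)(1-1/\overline m)$ and $\eta^+=1+\omega[\epsilon+(1+\epsilon)\chi/2]$.*

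*Proof.* Divide (10) and (11) by $\alpha+\delta$. The upper bound is then at most $x+(\eta^+-1)x(1+x)$, which is at most $x(\eta^+\rho)$ by (1). The lower bound is $\eta^-x\ge x(\eta^-\rho)$. Now compare with (2). ∎

### B. One request shape

We now take a fixed shape with $c=1$ and derive constants that do not depend on the hardware. Split the load into the prefill part $a=f_1$ and the decode part $b=\rho-a$, and put

$$
S=\sum_{k=2}^{m+1}r_k,\qquad y=\frac{S-b}\rho.
$$

Since $r_k\ge f_k$, we have $y\ge0$. Equations (5) and (9) give

$$
I-I_0=\alpha x-\frac{\alpha P_0b}m+\kappa\Big(1+\frac1m\Big)\delta y.\tag{12}
$$

Apart from terms of order $1/m$, the birth–death model thus replaces $y$ by $x$. Two identities control this substitution.

The first is a conservation law. Let $G_k=\sum_{j>k}f_j$. Summing (7) over $k\ge1$ gives $(1-\rho)\sum_{k\ge1}r_k=\rho r_0+\sum_{k\ge1}G_kr_k$. Combining this with $r_0+2\sum_{k\ge1}r_k=(1-\rho)^{-2}$ yields

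$$
(1+\rho)r_0+2\sum_{k=1}^mG_kr_k=\frac1{1-\rho}.\tag{13}
$$

The second uses the linear growth of the KV cache. Sum (7) over $2\le k\le m+1$. For $j\ge2$, the coefficient of $f_j$ is $\sum_{k=2}^{m+1}r_{k-j}$, which is unchanged by the reflection $j\mapsto m+3-j$. The decode costs are affine, so $f_j+f_{m+3-j}=2b/m$. We may therefore replace each decode weight by $b/m$, which gives

$$
S=a\sum_{k=1}^mr_k+br_0+2b\sum_{k=1}^m\Big(1-\frac km\Big)r_k.\tag{14}
$$

Appendix B derives from (13) and (14) that, for $m\ge16$,

$$
y\ge\Big(1-\frac{12}m\Big)x\Big(\frac{2\rho}3\Big),\qquad \Big(1+\frac1m\Big)y\le\frac1m+x\Big(\frac{5\rho}4\Big).\tag{15}
$$

**Theorem 3.** *For a fixed shape with $c=1$ and $m\ge16$, and for all $\alpha,\beta,\gamma,n$ and $\rho<1$,*

$$
\widehat I(\eta_*\lambda)-\frac\delta m\le I(\lambda)\le\widehat I\Big(\frac54\lambda\Big),\qquad \eta_*=1-\frac\omega3-\frac{1+7\omega}m\ge\frac23-\frac8m.
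$$

*Proof.* By (12) and (15), $I-I_0\le\delta/m+(\alpha+\delta)x(5\rho/4)$, which is the upper bound. For the lower bound, use $P_0b\le x$ and $\kappa(1+1/m)\ge1$ to obtain

$$
\frac{I-I_0}{\alpha+\delta}\ge(1-\omega)\,x\Big(\big(1-\tfrac1m\big)\rho\Big)+\omega\,x\Big(\big(\tfrac23-\tfrac8m\big)\rho\Big).
$$

By convexity, the right side is at least $x(\eta_*\rho)$. ∎

### C. Replica counts

Suppose Poisson traffic of rate $\Lambda$ is routed uniformly at random over $q$ replicas. For an ITL target $\tau$, let $\widehat q(\tau)$ be the least $q$ with $\widehat I(\Lambda/q)\le\tau$. Let $q^*(\tau)$ be the least $q$ whose true ITL meets the target. An overloaded replica counts as missing it, and an empty minimum is infinite.

**Corollary.** *Under the assumptions of Theorem 3, every $q\ge\frac54\widehat q(\tau)$ meets the target, and*

$$
q^*(\tau)\le\Big\lceil\frac54\,\widehat q(\tau)\Big\rceil,\qquad \widehat q\Big(\tau+\frac\delta m\Big)\le\Big\lceil\frac{q^*(\tau)}{2/3-8/m}\Big\rceil.
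$$

*Proof.* The function $\widehat I$ is increasing. If $q\ge\frac54\widehat q$, then $I(\Lambda/q)\le\widehat I(\Lambda/\widehat q)\le\tau$. Conversely, $\widehat I(\eta_*\Lambda/q^*)\le I(\Lambda/q^*)+\delta/m\le\tau+\delta/m$. ∎

The same argument applies to Theorem 2, with factors $\eta^+$ and $\eta^-$ and offset $\epsilon\delta$.

### D. Extremal workloads

We next construct workloads that approach these bounds. In each family, $c=1$, the output length $m$ is deterministic, and the costs are scaled so that $\overline W=1$. We set $\alpha=\delta(1-\omega)/\omega$ and let $m\to\infty$ with $\rho$ and $\omega$ fixed.

Write $\Delta=(I-I_0)/(\alpha+\delta)$. The corresponding prediction at rate $\eta\lambda$ tends to $x(\eta\rho)$, with or without the offset $\delta/m$.

For a fixed shape, (12) gives $\Delta=(1-\omega)x+\omega y+O(1/m)$. Moreover,

$$
(r_0-1)+2\sum_{k\ge1}(r_k-f_k)=(1-\rho)^{-2}-1-2\rho=O(\rho^2),
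$$

and all terms on the left are nonnegative. Identity (14) then shows that, uniformly in $m$ as $\rho\to0$,

$$
\rho y=a\sum_{k=1}^mf_k+2b\sum_{k=1}^m\Big(1-\frac km\Big)f_k+O(\rho^3).\tag{16}
$$

*a) Balanced work:* Take $\gamma=0$ and $n=m$, so that $a=b=\rho/2$ and the decode weights are equal. The two sums in (16) tend to $a\rho+2ab+b^2=\frac54\rho^2$. Hence

$$
\Delta=(1+\omega/4)\rho+O(\rho^2)+o(1).\tag{17}
$$

*b) Cache-dominated work:* Take $\beta=0$ and $n=1$. Then $a\to0$, and the two sums tend to $2\rho^2\int_0^12t(1-t)\,dt=\frac23\rho^2$. Hence

$$
\Delta=(1-\omega/3)\rho+O(\rho^2)+o(1).\tag{18}
$$

*c) Prompt-dominated work:* Take $\gamma=0$ and $n=m^2N$, where $N$ is a bounded positive integer random variable. Then $\chi\to\chi_N=E[N^2]/(EN)^2$. In $\ell^1$, we have $f\to\rho\,\mathbf e_1$ and $C\to\chi_N\mathbf e_0$. Consequently $u_k\to\rho^k$ for $k\ge0$ and $r_k\to\rho^{|k|}/(1-\rho^2)$, also in $\ell^1$. Since $\alpha\to0$, Theorem 1 gives

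$$
\Delta\to x+\omega\chi_N\frac{\rho^2}{1+\rho}\,x(1+x).\tag{19}
$$

**Theorem 4.** *The following hold with $c=1$ and arbitrarily large $m$.*

1. *For every $\eta<5/4$, some fixed-shape instance has $I(\lambda)>\widehat I(\eta\lambda)$.*
2. *For every $\omega\in(0,1)$ and $\eta>1-\omega/3$, some fixed-shape instance with that $\omega$ has $I(\lambda)<\widehat I(\eta\lambda)-\delta/m<\infty$.*
3. *For every $0<\theta<1/2$, there are instances with $I(\lambda)>\widehat I((1+\theta\omega\chi)\lambda)$, both for $\chi=1$ and for arbitrarily large $\chi$.*
4. *For every $\eta\ge1$, some instance with variable prompt lengths has $I(\lambda)>\widehat I(\eta\lambda)$.*
5. *The ratio $I(\lambda)/\widehat I(\lambda)$ is unbounded over fixed-shape instances.*

*Proof.* For the first claim, choose $\omega$ with $1+\omega/4>\eta$, then $\rho$ small, then $m$ large, and apply (17). The second follows in the same way from (18).

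For the third, choose $\rho$ with $\rho^2/(1+\rho)>\theta$, and then take $\omega$ small. Comparing (19) with (1) gives the claim. For the fourth, fix $\rho<1/\eta$ and take $\chi_N$ large in (19).

For the fifth, take $N=1$. Since $I_0/(\alpha+\delta)\to1-\omega$, letting $m\to\infty$ and then $\omega\to1$ gives $I/\widehat I\to1/(1-\rho^2)$. ∎

These examples carry over to replica counts. In the first claim, take $\eta$ rational, $\tau=\widehat I(\eta\lambda)$, and $\Lambda=q\lambda$ with $q/\eta$ an integer. The model selects $q/\eta$ replicas, and $q$ replicas still miss the target. In the second claim, take $\tau=I(\lambda)$ and $\Lambda=q\lambda$. Then $q$ replicas suffice, while the model asks for more than $q/\eta$ even at the relaxed target $\tau+\delta/m$. Thus neither $5/4$ nor $2/3$ can be improved.

## VII. Time to First Token and Parameter Estimation

*a) Headroom:* The uncapped chain has no waiting time, but an arriving request must wait for the current iteration to end. In the prompt-dominated family with $N=1$, equations (5) and (9) give

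$$
F\to h(\rho)=\frac{1+3\rho/2}{1-\rho^2},\qquad I\to0.\tag{20}
$$

In the same limit, $\widehat F\to1$ at every load below one. A different scheduler cannot close this gap.

**Theorem 5.** *For every $\eta\ge1$, there is a fixed-shape instance with $c=1$ whose mean TTFT at rate $\lambda$ exceeds $\widehat F(\eta\lambda)<\infty$. This holds under every schedule of the replica with the same costs, including schedules that chunk prompts or know future arrivals.*

*Proof.* Use the family above with $\rho<1/\eta$. Let $s_i$ be the $i$-th arrival time and $d_j$ the $j$-th earliest first-token time. For $i\le j$, at least $j-i+1$ of the first $j$ requests to produce a token arrived at or after $s_i$. Each prompt needs at least $\beta n$ of server time, so

$$
d_j\ge\max_{i\le j}\,[s_i+(j-i+1)\beta n].
$$

The right side is the $j$-th departure time of an M/D/1 queue with service time $\beta n$. The mean TTFT is therefore at least that queue's mean sojourn time. By the Pollaczek–Khinchine formula, this tends to $1+\rho/[2(1-\rho)]>1$, while $\widehat F(\eta\lambda)\to1$. ∎

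*b) Refitting:* The tuner of [1] fits $(\alpha,\beta,\gamma)$ to measurements, so it may compensate for modeling error by departing from the true values. The compensation is limited. For $c=1$, equation (2) shows that $\widehat F-2\widehat I$ is independent of $\lambda$ for every parameter vector.

**Theorem 6.** *Let $c=1$, and let $F_i,I_i$ be the true latencies of one workload at rates $\lambda_1,\lambda_2$. For every parameter vector supplied to the model, one of its four predictions has relative error at least*

$$
\frac{|(F_2-2I_2)-(F_1-2I_1)|}{F_1+2I_1+F_2+2I_2}.\tag{21}
$$

*This bound can be arbitrarily close to one for fixed-shape workloads.*

*Proof.* We may assume that the predictions are finite. If all four relative errors are at most $e$, then $F_i-2I_i$ is within $e(F_i+2I_i)$ of the common value of $\widehat F-2\widehat I$. The triangle inequality gives (21). In the limit (20), the bound becomes $|h(\rho_2)-h(\rho_1)|/(h(\rho_2)+h(\rho_1))$, which tends to one as $\rho_2\to1$. ∎

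## VIII. Numerical Evaluation

We evaluate the proved bounds at the Llama-3.1-8B calibration of [1], namely $\alpha=6.68$, $\beta=0.0201$, and $\gamma=5.52\times10^{-5}$ milliseconds. Table I lists the two closed-loop shapes of [1] and one shape from its validation grid. With the token budget of 8192 used in that validation, the chunk rule of [1] gives $c=1$ for all three shapes at every occupancy up to 256.

**Table I.** Rate factors for ITL from Theorems 2 and 3, rounded outward.

| $(n,m)$ | $\omega$ | $\eta_*$ | $\eta^+$ | Offset $\delta/m$ (ms) |
|---|---|---|---|---|
| $(1024,512)$ | 0.0192 | 0.991 | 1.010 | $2.6\times10^{-4}$ |
| $(128,2048)$ | 0.0126 | 0.995 | 1.007 | $4.2\times10^{-5}$ |
| $(1024,64)$ | 0.0558 | 0.959 | 1.030 | $6.2\times10^{-3}$ |

For both closed-loop shapes, the ITL prediction is correct at every stable load up to a 1% change in rate and the listed offset.

For TTFT, $u_k\ge a^k$ implies $r_k\ge a^k/(1-a^2)$. Equations (5) and (9) then give

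$$
F\ge\frac{5\alpha}{2(1-\rho)}+\frac m{m+1}w_1h(a)-\frac\delta{2\rho}.\tag{22}
$$

The shape $(1024,512)$ has a TTFT target of 50 ms in [1]. At $\rho=0.54$ the model predicts 49.95 ms and accepts the allocation. With 50% more replicas the load falls to $0.36$, where (22) still gives $F>50.2$ ms.

For the shape $(1024,64)$, equations (4) and (8) give $F\to34.08$ ms and $I\to6.76$ ms as the load tends to zero. At $\rho=1/2$, bounds (22) and (10) give $F>71.8$ ms and $I<14.3$ ms. Substitution in (21) gives more than $0.15$. No single parameter vector therefore keeps both errors below 15% over $0<\rho\le1/2$.

## IX. Discussion and Future Work

The results concern the iteration-level server and are not hardware measurements. They do not contradict the small in-loop errors of [1], whose parameters are refitted near the current operating point. Theorem 6 instead limits extrapolation to other loads, which a controller performs when it evaluates a different replica count.

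The constants $5/4$ and $2/3$ are approached when the iteration overhead is small compared with the per-stage work. The calibrations in Table I lie at the opposite extreme, which explains their much tighter guarantees. We have not shown that the lower factor $\eta^-$ for variable lengths is sharp.

We do not treat a binding batch limit, a binding token budget, or an occupancy-dependent chunk count. These features make (3) nonlinear in the arrivals, and the moment equations no longer close. The queueing-model arm of [1] recorded no queued requests in either closed-loop scenario, which suggests that the uncapped regime is relevant there. Guarantees under such limits, and under state-aware routing, remain open.

## X. Conclusion

We solved the uncapped continuous-batching server with Poisson arrivals and linear costs, and we used the solution to bound the error of a birth–death autoscaling model. For one request shape with unchunked prefill and $m\ge16$, the correct ITL-driven allocation lies between $2/3$ and $5/4$ of the model's allocation, up to rounding and terms of order $1/m$. Both constants are sharp. No constant upper factor exists for variable lengths or for TTFT. In those two cases a controller can gain substantially by using the exact expressions (5) and (8).

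## Appendix A: Existence of the Steady State

The vector $Z_s=(A^\nu_{s-j})_{\nu,\,1\le j\le L_\nu}$ is a Markov chain on a countable state space, and step $s$ is idle exactly when $Z_s=0$. Every state leads to $0$ through a run of iterations without arrivals. The chain is therefore irreducible on the states reachable from $0$.

Start the chain at $0$. The conditional Poisson law and Minkowski's inequality give

$$
\|A_s^\nu\|_2\le\lambda p_\nu\|T_s\|_2+\sqrt{\lambda\|T_s\|_2}+1.
$$

If $\|T_{s'}\|_2\le K$ for all $s'<s$, then (3) implies $\|T_s\|_2\le\rho K+K_0(1+\sqrt K)$, where $K_0$ depends only on the parameters. Since $\rho<1$, the right side is at most $K$ when $K$ is large. By induction, the second moments of $Z_s$ are uniformly bounded.

The laws of $Z_s$ are thus tight, so the chain is positive recurrent. Their Cesàro averages converge to the stationary law, which has finite second moments by Fatou's lemma.

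## Appendix B: Proof of Inequalities (15)

The decode weights $f_{k+1}$, for $1\le k\le m$, are a convex combination of the flat weights $b/m$ and the ramp weights $2bk/[m(m+1)]$. Checking these two cases gives

$$
f_{k+1}\le\frac{2b}m,\qquad b\Big(1-\frac km\Big)\le G_k\le b\Big(1-\frac{k(k-1)}{m(m+1)}\Big)\le b\Big(1-\frac{k^2}{m^2}+\frac2m\Big).\tag{23}
$$

*a) Upper bound:* Insert the lower bound on $G_k$ into (14) and apply (13). This gives

$$
S\le a(S+r_1)+\frac1{1-\rho}-(1+a)r_0.
$$

By (7), $ar_1\le r_0-1$. Since also $r_0\ge1/(1-a^2)$, we obtain

$$
(1-a)S\le x-\frac a{1-a^2}.
$$

Put $z=a/(1-a)$ and $g(a)=1-a^2/(1+a)$. The last inequality is equivalent to $S+a\le x+xz-g(a)z^2$. The function $g$ is positive and decreasing on $[0,1]$, so $xz-g(a)z^2\le x^2/[4g(\rho)]$. Using $S+a=\rho(1+y)$ and $x/\rho=1+x$, we find

$$
1+y\le(1+x)\Big(1+\frac x{4g(\rho)}\Big).
$$

Let $\widehat x=x(5\rho/4)$. We may assume $\rho<4/5$, which means $x<4$. Then $\widehat x=5x/(4-x)$ and $1+\widehat x=(1+x)[1+x/(4-x)]$. Furthermore,

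$$
4-4g(\rho)=x\,\frac{4\rho(1-\rho)}{1+\rho}\le\frac x{1+\rho}.
$$

Together with $g\le1$, this yields

$$
\widehat x-y\ge x(1+x)\,\frac{4g(\rho)-4+x}{4g(\rho)(4-x)}\ge\frac\rho{1+\rho}\cdot\frac{x^2(1+x)}{4(4-x)}.\tag{24}
$$

In particular $y\le\widehat x$. We must show that $\widehat x-y\ge(y-1)/m$, which is immediate if $\widehat x\le1$. Otherwise $\rho>2/5$ and $x>2/3$. With $d=x-1>-1/3$,

$$
8x^2(1+x)-7(6x-4)=2-2d+32d^2+8d^3\ge2-2d+24d^2>0.
$$

Since $\rho/(1+\rho)>2/7$, inequality (24) now gives

$$
\widehat x-y\ge\frac{x^2(1+x)}{14(4-x)}\ge\frac{6x-4}{16(4-x)}=\frac{\widehat x-1}{16}\ge\frac{y-1}m.
$$

*b) Lower bound:* Subtracting (13) from twice (14) and rearranging gives

$$
2(S-b)-\frac{\rho^2}{1-\rho}=\underbrace{2a\sum_{k=1}^mr_k-(1+a-b)(r_0-1)}_{U}+\underbrace{\sum_{k=1}^m\Big[4b\Big(1-\frac km\Big)-2G_k\Big]r_k}_{V}.
$$

By (7) and (23), $r_0-1\le ar_1+2bS/m$ and $r_2\ge ar_1$. Hence

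$$
U\ge a(1-a)r_1+2a\sum_{k=2}^mr_k-\frac{4bS}m\ge a\sum_{k=1}^mr_k-\frac{4bS}m\ge a\rho-\frac{2ab}m-\frac{4bS}m,
$$

where the last step uses $r_k\ge f_k$.

In $V$, the term $k=1$ is nonnegative because $G_1=b$. By (23), every other bracket is at least $2b(1-k/m)^2-4b/m$. The sum $\sum_{k=2}^m(1-k/m)^2f_k$ equals

$$
\frac{b(m-1)(m-2)(2m-3)}{6m^3}\qquad\text{and}\qquad\frac{b(m-1)^2(m-2)}{6m^2(m+1)}
$$

for flat and ramp weights, respectively. Both values are at least $\frac b6(1-5/m)$ for $m\ge16$. Therefore

$$
V\ge\frac{b^2}3-\frac{5b^2}{3m}-\frac{4bS}m.
$$

We have $a\rho-2ab/m+b^2/3\ge\rho^2/3$ and $bS\le\rho^2+(S-b)$. Combining the bounds on $U$ and $V$ gives

$$
\Big(2+\frac8m\Big)y\ge\rho\Big[\frac1{1-\rho}+\frac13-\frac{29}{3m}\Big].
$$

Finally, $\frac1{1-\rho}+\frac13\ge\frac4{3-2\rho}\ge\frac43$. It follows that

$$
y\ge\frac{1-29/(4m)}{1+4/m}\cdot\frac{2\rho}{3-2\rho}\ge\Big(1-\frac{12}m\Big)x\Big(\frac{2\rho}3\Big).\qquad∎
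$$
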